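# On the Exact Price of Dependent Samples in Model-Based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (offline RL) evaluates or improves a policy using recorded data. Such data consist of paths, while most of the theory assumes independent transitions. We determine what the dependence within paths costs for model-based learning with a general finite model class, when paths have geometric length with mean $H$. For every Markov decision process (MDP) and every pair of stationary policies, we define a *coverage profile*. It bounds the error of vanilla maximum likelihood at every sample size, and no learner improves this bound by more than a universal constant over the problems that share the profile. No mixing or concentrability assumption is made. We then show that paths lose to equally many independent transitions in exactly one way: the target policy may reach a set that the recorded paths miss. This loss obeys a square-root law. In every MDP, a path is worth at least order $\sqrt H$ independent transitions, and the exponent is sharp even for deterministic dynamics. In particular, with concentrability $C$ and $M$ candidate models, the minimax number of paths for finding an $\varepsilon H$-optimal policy in a given class is $\Theta\big(C\log(M/\delta)\,(\varepsilon^{-2}+\sqrt H\,\varepsilon^{-1})\big)$.

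## 1 Introduction

In offline RL, a learner receives data recorded under a *behavior policy* and must judge a different *target policy*. The data are nearly always whole paths, such as patient histories or robot trials. The standard analyses with function approximation instead draw transitions independently from the occupancy measure of the behavior policy (Chen and Jiang 2019; Uehara and Sun 2022). There are two usual ways to bridge this gap. One assumes that the paths mix quickly. The other keeps one transition per path, so that a path of length $H$ counts as a single sample.

Karabag and Topcu (2023) used neither. They analyzed the tabular sample-mean model directly on paths and obtained a polynomial bound with two terms. The first involves occupancy measures, and the second involves the probability of reaching a state-action pair at all. They concluded that dependence does not change the order of the sample complexity. Their work raises two questions. What does it mean for paths to cover a target policy? And how many independent transitions is a path worth?

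We answer both questions for general model classes, up to universal constants. Occupancy measures turn out not to determine the difficulty. The missing information is the probability of reaching *sets* of state-action pairs. The main contributions are as follows.

1. For every MDP and pair of policies, we bound the error of vanilla model-based evaluation, and of pessimistic optimization, by a coverage profile. We prove a matching lower bound for every profile and every sample size.
2. We show that the profile for paths is the profile for independent transitions plus a reach term. We deduce that $N$ paths are never better than $NH$ independent transitions and never worse than $N\sqrt H$, up to a constant factor in the error.
3. We obtain the minimax sample complexity when the occupancy ratio is bounded in $L_p$, for all $p\in[2,\infty]$. At error $\varepsilon H$, dependence is free for $p=2$ and costs a factor of order $1+\varepsilon\sqrt H$ for $p=\infty$.

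Section 2 fixes notation. Section 3 states the problem and gives an example in which occupancy measures are misleading. Section 4 contains the upper and lower bounds, and Section 5 compares paths with independent transitions. Section 6 discusses related work. Complete proofs are in the supplementary material.

## 2 Preliminaries

An MDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,r,\nu)$. The state and action sets are finite but arbitrarily large, $\mathcal Z=\mathcal S\times\mathcal A$ is the set of pairs, $r:\mathcal Z\to[0,1]$ is the reward, and $\nu$ is the initial distribution. Following Karabag and Topcu, we model discounting by a final state $s_\circ\notin\mathcal S$ with $P(z,s_\circ)=1-\gamma$ for all $z$. We write $H=1/(1-\gamma)$ and assume $H\ge2$.

Policies are stationary and may be randomized. A path uses the pairs $z_t=(s_t,a_t)$ for $t<T$, where $T$ is the arrival time at $s_\circ$. Sums over $t$ run over these steps. From every state, the expected number of remaining steps is $H$. We write $\mathbb E^\pi$ for expectation under $P$ and $\pi$, and $\mathbb E^\pi_z$ when the path starts with the pair $z$.

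The value of $\pi$ is $V_P^\pi=\mathbb E^\pi\sum_t r(z_t)\in[0,H]$. The *occupancy measure* $x^\pi(z)$ is the expected number of uses of $z$, so $\sum_zx^\pi(z)=H$. The *reach probability* $\rho^\pi(B)$ is the probability that the path uses some pair of $B\subseteq\mathcal Z$. The superscript $b$ refers to the behavior policy $\pi^b$. We abbreviate $\sum_zx(z)f(z)$ to $\sum xf$.

Several proofs use the following device. Given $f:\mathcal Z\to[0,1]$, let each use of $z$ independently *ring an alarm* with probability $f(z)$. Let $k^\pi(f)$ be the probability that some alarm rings. By the union bound,
$$k^\pi(f)\le\mathbb E^\pi\min\Big\{1,\sum_tf(z_t)\Big\}.$$

## 3 Offline Reinforcement Learning Problem

The learner knows $r$, $\nu$, $\gamma$, and a finite class $\mathcal P$ of transition functions that contains $P$. Every member of $\mathcal P$ terminates with probability $1-\gamma$ at each step. In off-policy evaluation, the learner estimates $V_P^\pi$. In off-policy optimization, it picks a policy from a given closed set $\Pi$, which may be the set of all policies.

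The learner receives $N$ independent *samples* under one of two schemes.

- **Paths.** A sample is a whole path of $\pi^b$.
- **Independent transitions.** A sample is one transition $(z,s')$ with $z\sim x^b/H$ and $s'\sim P(z,\cdot)$.

Thus $N$ paths and $NH$ independent transitions contain each transition equally often on average. Our upper bounds do not require $\pi^b$ to be known, and our lower bounds hold even when it is.

### 3.1 Vanilla Model-Based Offline Learning

Let $\ell(Q)$ be the sum of $\log Q(z,s')$ over all observed transitions. The vanilla learner takes a maximizer $\hat P$ of $\ell$ over $\mathcal P$ and reports $V_{\hat P}^\pi$. It ignores how the transitions are grouped into paths. For a failure probability $\delta\in(0,1)$, define
$$\iota=\log\frac{2|\mathcal P|}{\delta},\qquad \hat{\mathcal P}=\{Q\in\mathcal P:\ell(Q)\ge\ell(\hat P)-\iota\}.$$
We measure the error of a model $Q$ at a pair by the squared Hellinger distance
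$$h_Q(z)=\tfrac12\sum_{s'}\Big(\sqrt{P(z,s')}-\sqrt{Q(z,s')}\Big)^2\in[0,1].$$

### 3.2 Coverage Issues with Dependent Samples

Consider the following *corridor*, with an integer parameter $1\le n\le\sqrt{H/2}$ and probabilities $0<\eta\le\beta\le1/4$. Its states are an initial state, positions $1,\dots,2n-1$, and a sink. The three initial actions lead to position $1$, position $2n-1$, and the sink. In the corridor one moves left or right, and stepping off either end leads to the sink. The sink is left only by termination.

The behavior policy takes the initial actions with probabilities $(\eta,\eta,1-2\eta)$ and then performs a simple random walk. The target policy $\pi$ uses $(\beta,0,1-\beta)$ and then always moves right. Let $B$ be the set of pairs at the midpoint $n$. Appendix C verifies that
$$x^b(i,\text{right})\ge\frac\eta2\ \text{ for all } i,\qquad \rho^b(B)\le\frac{2\eta}{n},\qquad \rho^\pi(B)\ge\frac\beta2. \tag{1}$$

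For $\beta=\eta$ we have $x^\pi\le2x^b$ everywhere, so coverage is excellent by the usual standard. Yet the target reaches the midpoint order $n$ times more often than the behavior policy, and $n$ can be of order $\sqrt H$. The behavior occupancy there comes from a few paths that return many times.

## 4 Theoretical Guarantees for Model-Based Evaluation and Optimization

Think of $f:\mathcal Z\to[0,1]$ as a pattern of model errors. We measure how visible it is in one sample by
$$I_{\rm path}(f)=\mathbb E^b\min\Big\{1,\sum_tf(z_t)\Big\},\qquad I_{\rm ind}(f)=\frac1H\sum x^bf .$$

We also measure how harmful it is to the target. Call $v:\mathcal Z\to[0,1]$ *admissible* for $\pi$ if $\mathbb E_z^\pi\sum_tv(z_t)\le1$ for all $z$, and define
$$\Gamma^\pi(f)=\max_{v\text{ admissible}}\ \sum x^\pi\min\{v,\sqrt{vf}\}.$$
Informally, $H^2v(z)$ is the variance of the return generated at $z$. An error of size $f(z)\le v(z)$ then shifts the value by about $H\sqrt{v(z)f(z)}$ per use.

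For either scheme, with $I$ the corresponding functional, the *coverage profile* is
$$\Psi^\pi(u)=\sup_{f:\mathcal Z\to[0,1]}\ \Gamma^\pi(f)\,\min\Big\{1,\frac u{I(f)}\Big\},\qquad u>0,$$
where $u/0=\infty$. We write $\Psi^\pi_{\rm path}$ and $\Psi^\pi_{\rm ind}$ to distinguish the schemes. The profile is nondecreasing in $u$. It depends on neither the reward nor the model class.

**Theorem 4.1.** *Under either scheme, with probability at least $1-\delta$, we have $P\in\hat{\mathcal P}$ and*
$$|V_Q^\pi-V_P^\pi|\le435\,H\,\Psi^\pi(\iota/N)$$
*for all policies $\pi$ and all $Q\in\hat{\mathcal P}$. In particular, this holds for the vanilla estimate $Q=\hat P$.*

Appendix A contains the proof and an extension to infinite classes, including the tabular sample-mean estimator.

**Proof sketch for Theorem 4.1.** We first show that the likelihood rejects every model whose errors are visible.

**Lemma 4.2.** *With probability at least $1-\delta$, we have $P\in\hat{\mathcal P}$ and $I(h_Q)\le5\iota/N$ for all $Q\in\hat{\mathcal P}$.*

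For paths, this controls only a truncated sum, because one path may meet the same error many times. The next lemma confines the effect of the truncation to a set that is rarely reached.

**Lemma 4.3.** *Fix a policy $\pi$ and $f:\mathcal Z\to[0,1]$. Let $B$ be the set of pairs $z$ such that a path of $\pi$ starting with $z$ rings an alarm with probability greater than $1/2$. Then*
$$\rho^\pi(B)\le2k^\pi(f),\qquad \sum_{z\notin B}x^\pi(z)f(z)\le2k^\pi(f).$$

We apply Lemma 4.3 to the target policy. Outside $B$, the normalized local variances of the learned value function form an admissible function. This gives a sharp simulation lemma, which combines with Lemma 4.2 to prove the theorem.

**Lemma 4.4.** *For every model $Q$ and policy $\pi$, we have $|V_Q^\pi-V_P^\pi|\le87\,H\,\Gamma^\pi(h_Q)$.*

**Off-policy optimization.** The pessimistic rule of Uehara and Sun (2022) inherits the bound for each comparator separately.

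**Corollary 4.5.** *Let $\hat\pi$ maximize $\min_{Q\in\hat{\mathcal P}}V_Q^\pi$ over $\Pi$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
$$V_P^\pi-V_P^{\hat\pi}\le435\,H\,\Psi^\pi(\iota/N).$$

**Optimality of the profile.** A *labeled copy* of $(\mathcal M,\pi^b,\pi)$ is an MDP, with a behavior and a target policy, whose states and actions carry additional labels. We require that erasing the labels recovers the path laws of $\pi^b$ and $\pi$ in $\mathcal M$.

**Theorem 4.6.** *Fix any $(\mathcal M,\pi^b,\pi)$, either scheme, $N,m\ge1$, and $\delta\le1/16$. There is a problem with a known reward, a known behavior policy, and $|\mathcal P|=|\Pi|=2^m$ that has the following properties.*

1. *Each model in $\mathcal P$, with each policy in $\Pi$, is a labeled copy of $(\mathcal M,\pi^b,\pi)$. Its profile lies between $\Psi^\pi$ and $20\Psi^\pi$. Its occupancy ratio at each pair is at most three times the ratio $x^\pi/x^b$ at the unlabeled pair.*
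2. *For every learner that picks a policy from $\Pi$, there is a model under which its suboptimality within $\Pi$ is at least $H\Psi^\pi(\iota/N)/2560$ with probability greater than $\delta$.*
3. *The same lower bound holds for the largest error of a learner that evaluates all policies in $\Pi$. For $m=1$, it holds for evaluating one given policy.*

Appendix B contains the proof. By the first property, the upper bounds apply to these very problems and match the lower bound.

The optimality concerns the worst model class of a given size. A particular class may be easier. For evaluating a single policy, the lower bound has $\log(1/\delta)$ in place of $\log(|\mathcal P|/\delta)$. For paths, this cannot be strengthened in general: when $\pi=\pi^b$, averaging the observed returns needs no model class.

## 5 Beyond Independent Samples

By Section 4, comparing the two schemes amounts to comparing their profiles. Define the *reach term*
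$$\Lambda^\pi(u)=\max_{B\subseteq\mathcal Z}\ \rho^\pi(B)\min\Big\{1,\frac u{\rho^b(B)}\Big\}.$$
For $u=1/N$, it measures how often the target reaches a set that $N$ behavior paths are likely to miss.

**Theorem 5.1.** *For every MDP, every pair of policies, and every $u>0$,*
$$\max\{\Psi_{\rm ind}^\pi(u/H),\Lambda^\pi(u)\}\ \le\ \Psi_{\rm path}^\pi(u)\ \le\ 2\Psi_{\rm ind}^\pi(u/H)+2\Lambda^\pi(u). \tag{2}$$
*Moreover,*
$$\Psi_{\rm ind}^\pi(u/H)\ \le\ \Psi_{\rm path}^\pi(u)\ \le\ 20\,\Psi_{\rm ind}^\pi\big(u/\sqrt H\big). \tag{3}$$

Appendix C contains the proofs for this section.

Take $u=\iota/N$. Then (2) says that the error with $N$ paths is, up to constants, the error with $NH$ independent transitions plus the reach term. Slow mixing has no other cost. Inequality (3) says that $N$ paths are always as good as $N\sqrt H$ independent transitions.

**Proof sketch for Theorem 5.1.** Inequality (2) follows from Lemma 4.3, now applied to the behavior policy. For (3), we follow the conditional probability that the behavior policy will reach $B$. It is a bounded martingale until $B$ is reached, and such a martingale travels a total distance of order at most $\sqrt H$ in $H$ steps. Any policy that reaches $B$ must drive this probability up to one. Its upward moves therefore form a barrier that the target must cross and that has small behavior occupancy.

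**Lemma 5.2.** *For every $B\subseteq\mathcal Z$ there is $g:\mathcal Z\to[0,1]$ with*
$$\sum x^bg\le4\sqrt H\,\rho^b(B),\qquad \sum x^bg^2\le8\rho^b(B),$$
*such that every policy $\pi$ satisfies*
$$\rho^\pi(B)\le\rho^b(B)+2\min\Big\{\Gamma^\pi(g),\sum x^\pi g\Big\}.$$

In particular, $x^\pi\le Cx^b$ implies $\rho^\pi(B)\le(1+8C\sqrt H)\rho^b(B)$ for all $B$. The corridor attains this order.

**Minimax sample complexity.** Let $w=x^\pi/x^b$. For $p\in[2,\infty]$, let $C_p^\pi$ be the $L_p$ norm of $w$ under the distribution $x^b/H$. Set $C^\pi_p=\infty$ if $x^b(z)=0<x^\pi(z)$ for some $z$. Thus $C^\pi_\infty$ is the usual single-policy concentrability. Let $q\in[1,2]$ satisfy $1/p+1/q=1$.

**Corollary 5.3.** *Let $C\ge12$, $M\ge2$, $\delta\le1/16$, and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a universal constant. Consider all problems with $|\mathcal P|\le M$. The learner must, with probability at least $1-\delta$, pick a policy from $\Pi$ that loses at most $\varepsilon H$ to every $\pi\in\Pi$ with $C_p^\pi\le C$. The minimax numbers of samples are*
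$$N_{\rm path}=\Theta\left(C^q\log\frac M\delta\left(\frac{H^{q-1}}{\varepsilon^2}+\frac{H^{q/2}}{\varepsilon^q}\right)\right),\qquad N_{\rm ind}=\Theta\left(C^q\log\frac M\delta\cdot\frac{H^q}{\varepsilon^2}\right),$$
*with universal constants. The same rates hold for evaluating all these policies to within $\varepsilon H$, and the vanilla estimator attains them.*

Dependence therefore multiplies the required number of transitions by $\Theta\big(1+(\varepsilon\sqrt H)^{2-q}\big)$. For $p=\infty$, the cost is bounded exactly when $\varepsilon=O(1/\sqrt H)$. Also, no bound on the number of paths in terms of $C^\pi_\infty$, $\varepsilon$, $\delta$, and $|\mathcal P|$ can be free of the horizon.

**Deterministic dynamics.** The square root is not an effect of transition noise or of a restricted policy class. With deterministic dynamics it appears at every accuracy.

**Proposition 5.4.** *Let $H,C\ge8$, $0<\varepsilon\le1/18$, $\delta\le1/16$, and $m\ge1$. There is a class of $2^m$ models, deterministic apart from termination, each of which has an optimal policy with $C_\infty^\pi\le C$. Finding an $\varepsilon H$-optimal policy among all policies with probability $1-\delta$ requires $\Omega(C\sqrt H\,\iota/\varepsilon)$ paths, whereas $O(CH\iota/\varepsilon)$ independent transitions suffice.*

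## 6 Related Work

Karabag and Topcu (2023) is our starting point. We take from it the sampling model and the idea that reach probabilities matter alongside occupancy measures. Their bound concerns single pairs in tabular MDPs. With $S$ states, $A$ actions, and occupancy ratio at most $C$, it gives $\tilde O(S^2ACH/\varepsilon^2)$ paths for error $\varepsilon H$, plus an inverse reach probability. Our bounds give $\tilde O\big(S^2AC(\varepsilon^{-2}+\sqrt H\varepsilon^{-1})\big)$ for the same estimator. We do not claim that this dependence on $S$ and $A$ is optimal. Li et al. (2024) obtained optimal tabular rates for optimization, using independent transitions in the discounted case and subsampled paths in the time-inhomogeneous case.

For general model classes, Uehara and Sun (2022) showed that $O(CH^2\iota/\varepsilon^2)$ independent transitions suffice, with a coefficient that can also exploit the structure of the class. The closest upper bound is due to Wang et al. (2025), who proved a horizon-free guarantee for pessimistic maximum likelihood on finite-horizon paths. Their paths may be collected adversarially, and their coverage condition concerns the realized dataset. Corollary 5.3 shows what happens in our setting when coverage is instead a property of the behavior policy: a $\sqrt H$ term is unavoidable. Xi and Xie (2026) settled the horizon dependence for Bellman-complete value classes with independent transitions.

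Dependent samples are often handled through mixing assumptions (Antos, Szepesvári, and Munos 2008; Yan et al. 2023). In regression, Ziemann and Tu (2022) and Tu, Frostig, and Soltanolkotabi (2024) recover independent-sample rates under hypercontractivity or small-ball conditions. Jia, Rakhlin, and Xie (2025) transfer second moments of path sums between policies at a cost of order $CH^3$. Their separation of good and bad states is related in spirit to Lemma 4.3.

Several of our tools are known. Lemma 4.2 adapts the standard Hellinger analysis of maximum likelihood (Zhang 2006). Lemma 4.4 builds on the total-variance argument of Azar, Munos, and Kappen (2013) and its combination with Hellinger distance by Wang et al. (2025). The last-exit decomposition comes from potential theory (Chung 1973). The square-root bound on the variation of a bounded martingale is familiar from repeated games (Aumann and Maschler 1995). The profile is a modulus of continuity in the spirit of Donoho and Liu (1991). To our knowledge, the characterization by the profile, Theorem 5.1, and the resulting rates for paths are new.

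## 7 Conclusion

We characterized the minimax error of model-based offline RL for every coverage profile, both for paths and for independent transitions. The vanilla estimator attains it without any correction for dependence. Dependence hurts only through sets that the recorded paths miss, and it never reduces the worth of a path below order $\sqrt H$ transitions. We leave open the exact dependence on the class size for evaluating a single policy, and the efficient estimation of the profile from data.

# Supplementary Material

## A Proof of Theorem 4.1 and Corollary 4.5

We start with a fact that relates $\Gamma^\pi$ to alarms and reach probabilities.

**Lemma A.1.** *Let each transition $(z,s')$ ring an alarm with probability $a(z,s')$, independently given the path, and put $f(z)=\sum_{s'}P(z,s')a(z,s')$. Under $\pi$, some alarm rings with probability at most $\Gamma^\pi(f)$. In particular, $k^\pi(f)\le\Gamma^\pi(f)$. Moreover, $\Gamma^\pi(\mathbf 1_B)=\rho^\pi(B)$.*

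*Proof.* Let $v(z)$ be the probability that a path starting with $z$ rings at its first transition and never again. Paths are finite almost surely, so we can decompose by the time of the last alarm. This shows that $\mathbb E_z^\pi\sum_tv(z_t)$ is the probability of some alarm from $z$. Hence $v$ is admissible, and $\sum x^\pi v$ is the probability of some alarm. Since $v\le f$, we have $\min\{v,\sqrt{vf}\}=v$, which proves the first claim.

Taking $a(z,s')=\mathbf 1_B(z)$ gives $\rho^\pi(B)\le\Gamma^\pi(\mathbf 1_B)$. Conversely, for any admissible $v$, the strong Markov property at the first use of $B$ gives $\sum_{z\in B}x^\pi(z)v(z)\le\rho^\pi(B)$. ∎

*Proof of Lemma 4.2.* Fix $Q$. Over the transitions of one sample, let $R$ be the product of the ratios $Q(z,s')/P(z,s')$, and let $Y$ be the sum of the values $h_Q(z)$.

Given the past and $z$, the factor $\sqrt{Q(z,s')/P(z,s')}\,e^{h_Q(z)}$ has mean $(1-h_Q(z))e^{h_Q(z)}\le1$. The partial products form a nonnegative supermartingale, so $\mathbb E[\sqrt R\,e^Y]\le1$. Also $e^{-y}\le1-\frac12\min\{1,y\}$ for $y\ge0$, so $\mathbb Ee^{-Y}\le1-I(h_Q)/2$. By the Cauchy–Schwarz inequality,
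$$\mathbb ER^{1/4}\le\big(\mathbb E[\sqrt R\,e^Y]\;\mathbb Ee^{-Y}\big)^{1/2}\le e^{-I(h_Q)/4}.$$
The samples are independent, so Markov's inequality gives
$$\Pr\big(\ell(Q)\ge\ell(P)-y\big)\le e^{(y-NI(h_Q))/4}. \tag{4}$$
For $y=\iota$ and $I(h_Q)>5\iota/N$, this is at most $e^{-\iota}$. Since $\mathbb ER\le1$, we also have $\Pr(\ell(Q)>\ell(P)+\iota)\le e^{-\iota}$.

A union bound excludes both events for all $Q$, except with probability $2|\mathcal P|e^{-\iota}=\delta$. The second exclusion gives $P\in\hat{\mathcal P}$. The first gives the bound on $I(h_Q)$, because every $Q\in\hat{\mathcal P}$ has $\ell(Q)\ge\ell(P)-\iota$. ∎

*Proof of Lemma 4.3.* From the first use of $B$, an alarm rings with probability greater than $1/2$. Hence $k^\pi(f)\ge\rho^\pi(B)/2$.

Let $K$ be the number of alarms that ring at pairs outside $B$. After each of them, another alarm rings with probability at most $1/2$. Thus $\Pr(K\ge i)\le2^{1-i}k^\pi(f)$ for $i\ge1$, and
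$$\sum_{z\notin B}x^\pi(z)f(z)=\mathbb EK\le2k^\pi(f).\qquad∎$$

*Proof of Lemma 4.4.* Write $h=h_Q$. Let $U$ and $V$ be the value functions of $\pi$ under $Q$ and $P$, defined on both states and pairs. They take values in $[0,H]$ and vanish after termination. All expectations below are under $P$ and $\pi$. Define
$$e(z)=\sum_{s'}\big(Q(z,s')-P(z,s')\big)U(s'),\qquad \sigma^2(z)=\operatorname{Var}_z U(z_1).$$
The Bellman equation for $Q$ gives $\mathbb E_zU(z_1)=U(z)-r(z)-e(z)$. Therefore
$$\sigma^2(z)\le\mathbb E_zU(z_1)^2-U(z)^2+2H\big(1+|e(z)|\big). \tag{5}$$
In the definition of $e(z)$, we may center $U$ at its mean under $P(z,\cdot)$. We then use $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$, the Cauchy–Schwarz inequality, and $\operatorname{Var}_zU(s_1)\le\sigma^2(z)$. This gives
$$|e(z)|\le\sigma(z)\sqrt{8h(z)}+2Hh(z). \tag{6}$$

*Variance until the first alarm.* Ring alarms with probability $h$. Let $\tau$ be the number of steps up to and including the first alarm, with $\tau=T$ if none rings. Then $\mathbb E_z\tau\le H$ and $\mathbb E_z\sum_{t<\tau}h(z_t)\le1$. Put $W=\mathbb E_z\sum_{t<\tau}\sigma^2(z_t)$, which is finite. Summing (5) over $t<\tau$ and applying (6) with the Cauchy–Schwarz inequality yields
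$$W\le H^2+2H^2+2H\big(\sqrt{8W}+2H\big).$$
Hence $\sqrt W\le(\sqrt8+\sqrt{15})H$, and $W\le45H^2$ for every starting pair.

*An admissible function.* Let $B$ be the set of Lemma 4.3 for $\pi$ and $h$, and let
$$\bar W=\max_z\mathbb E_z\sum_t\sigma^2(z_t)\mathbf 1\{z_t\notin B\}.$$
If $\bar W>0$, the strong Markov property shows that the maximum is attained outside $B$. From there, an alarm rings with probability at most $1/2$. Splitting the sum at $\tau$ gives $\bar W\le45H^2+\bar W/2$. Thus $v=\sigma^2\mathbf 1_{\mathcal Z\setminus B}/(90H^2)$ is admissible.

We always have $\sqrt{vh}\le\min\{v,\sqrt{vh}\}+h$. So, outside $B$, inequality (6) gives
$$|e|\le27H\min\{v,\sqrt{vh}\}+29Hh .$$

*The value difference.* The function $\Delta=U-V$ satisfies $|\Delta|\le H$ and $\mathbb E_z\Delta(z_1)=\Delta(z)-e(z)$. Stopping at the first use of $B$ and applying Lemma 4.3, we get
$$|V_Q^\pi-V_P^\pi|\le\sum_{z\notin B}x^\pi(z)|e(z)|+H\rho^\pi(B)\le27H\,\Gamma^\pi(h)+60H\,k^\pi(h).$$
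Lemma A.1 completes the proof. ∎

*Proof of Theorem 4.1.* By the definition of the profile,
$$\Gamma^\pi(f)\le\Psi^\pi(u)\max\{1,I(f)/u\}. \tag{7}$$
On the event of Lemma 4.2, every $Q\in\hat{\mathcal P}$ therefore has $\Gamma^\pi(h_Q)\le5\Psi^\pi(\iota/N)$ for every $\pi$. Apply Lemma 4.4. ∎

*Proof of Corollary 4.5.* On the same event,
$$V_P^{\hat\pi}\ge\min_{Q\in\hat{\mathcal P}}V_Q^{\hat\pi}\ge\min_{Q\in\hat{\mathcal P}}V_Q^\pi\ge V_P^\pi-435H\Psi^\pi(\iota/N).\qquad∎$$

**Infinite classes.** Suppose that a finite set $\mathcal Q$ of models contains, for each $Q\in\mathcal P$, some $Q'$ with $Q'\ge e^{-1/(NH)}Q$ entrywise. Then the bound for $\hat P$ holds with $\iota=\log(2|\mathcal Q|/\delta)$ and four times the constant.

Indeed, $\mathbb Ee^{T/(2H)}\le2$, so the data contain at most $2H(N+\iota)$ transitions with probability at least $1-\delta/2$. The model $Q'$ associated with $\hat P$ then has $\ell(Q')\ge\ell(P)-5\iota$. By (4) and a union bound, $I(h_{Q'})\le9\iota/N$ except with further probability $\delta/2$. The triangle inequality for Hellinger distance gives $h_{\hat P}\le2h_{Q'}+1/(NH)$, so $I(h_{\hat P})\le20\iota/N$.

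For the class of all models, round each next-state probability, conditional on continuing, up to a multiple of $1/\lceil SNH\rceil$ and renormalize. This gives $\log|\mathcal Q|=O(S^2A\log(SNH))$.

## B Proof of Theorem 4.6

We use two standard facts (Tsybakov 2009, Chapter 2). By Fano's inequality, an estimator of a uniform parameter with $2^m$ values errs with probability at least $1-(J+\log2)/(m\log2)$, where $J$ is the mutual information with the data. By Le Cam's inequality, a test between two laws with Hellinger affinity $a$ errs with probability at least $a^2/4$ under one of them.

**Lemma B.1.** *Let $\theta\in\mathbb F_2^m$, $\delta\le1/16$, $\iota=\log(2^{m+1}/\delta)$, and $u=\min\{1/2,\iota/(20N)\}$. Suppose that we observe $N$ independent copies of $(X,Y)$, where the law of $X$ does not depend on $\theta$. Given $X$, suppose that $Y$ has one of two laws, selected by a bit determined by $\theta$ and $X$. Let $K_X$ be the larger of the two Kullback–Leibler divergences between these laws. If $\mathbb E\min\{1,K_X\}\le u$, then every estimator of $\theta$ errs with probability greater than $\delta$ for some $\theta$.*

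*Proof.* First let $2^m\ge1/\delta$, so that $m\ge4$ and $\iota\le\frac94m\log2$. Draw $\theta$ uniformly. Given $X$, the mutual information between $\theta$ and $Y$ is at most $\min\{\log2,K_X\}$. Hence $J\le Nu\le\frac18m\log2$. Fano's inequality gives error probability at least $5/8$.

Now let $2^m<1/\delta$, so that $\iota\le\frac94\log(1/\delta)$. For any two parameters, the affinity given $X$ is at least $e^{-K_X/2}\ge1-\min\{1,K_X\}$. One observation thus has affinity at least $1-u$. Le Cam's inequality gives error probability at least
$$\tfrac14(1-u)^{2N}\ge\tfrac14e^{-4uN}\ge\tfrac14\delta^{9/20}>\delta.\qquad∎$$

*Proof of Theorem 4.6.* Take $u$ as in Lemma B.1. Since $I\le1$, we have $\Psi^\pi(u)\ge\Psi^\pi(\iota/N)/20$. We can therefore choose $f$ such that, with $\alpha=\min\{1,u/I(f)\}$,
$$\alpha\,\Gamma^\pi(f)\ge\Psi^\pi(\iota/N)/40 .$$
Let $v$ attain $\Gamma^\pi(f)$. Put $d=\min\{1,\sqrt{f/v}\}$, with $d=0$ where $v=0$. Then $\sum x^\pi vd=\Gamma^\pi(f)$ and $vd^2\le f$.

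*Construction.* States receive labels $j\in\mathbb F_2^m$ and $y\in\{0,1\}$, and actions receive a label $c\in\{0,1\}$. The unlabeled state evolves by $P$, regardless of the labels. The reward is $y$.

The initial labels are independent of each other and of the initial state. The bit $y$ is uniform. The index $j$ is uniform with probability $\alpha$ and is zero otherwise, and it never changes. In the model $P_\theta$, where $\theta\in\mathbb F_2^m$, a use of $z$ with action label $c$ *redraws* $y$ with probability $v(z)/2$ and otherwise keeps it. A redrawn bit has mean
$$\frac12+(-1)^{c+\langle\theta,j\rangle}\frac{d(z)}4 .$$
The behavior policy follows $\pi^b$ and picks $c$ uniformly at each step. The class $\Pi$ consists of the policies $\pi_{\theta'}$ that follow $\pi$ and pick $c=\langle\theta',j\rangle$.

*Coverage is preserved.* Condition on $j$ and the unlabeled sample. Under the behavior policy, each $(y_t,c_t)$ is uniform on $\{0,1\}^2$. Under any $\pi_{\theta'}$ started with a uniform bit, each value of $y_t$ has probability in $[1/4,3/4]$. Thus occupancy ratios grow by a factor of at most three, and the behavior occupancy does not depend on $\theta$.

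Let tildes denote the quantities for $(P_\theta,\pi_{\theta'})$. Functions that ignore the labels show that $\tilde\Psi\ge\Psi^\pi$. For the other direction, take any error pattern $F$ and admissible $\tilde v$ on labeled pairs, and define
$$F_j(z)=\max_{y,c}F(z,j,y,c),\qquad v_j(z)=\tfrac14\max_y\tilde v(z,j,y,\langle\theta',j\rangle).$$
Starting $\pi_{\theta'}$ from $z$ and $j$ with a uniform bit shows that $v_j$ is admissible for $\pi$. Hence $\tilde\Gamma(F)\le4\,\mathbb E_j\Gamma^\pi(F_j)$.

Let $\Sigma$ and $\bar\Sigma$ be the sums of $F$ and $F_j$ over one behavior sample. Then $\Sigma\le\bar\Sigma$, and the conditional mean of $\Sigma$ is at least $\bar\Sigma/4$. When $\bar\Sigma>0$, concavity gives $\min\{1,\Sigma\}\ge(\Sigma/\bar\Sigma)\min\{1,\bar\Sigma\}$. Therefore $\tilde I(F)\ge\frac14\mathbb E_jI(F_j)$. By (7), for every $u'>0$,
$$\tilde\Gamma(F)\le4\Psi^\pi(u')\big(1+4\tilde I(F)/u'\big).$$
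Multiplying by $\min\{1,u'/\tilde I(F)\}$ proves $\tilde\Psi\le20\Psi^\pi$.

*The values are separated.* Let $L(z)$ be the expected number of steps for which a bit redrawn at $z$ remains the current bit, under $\pi$. Each of these steps ends the path with probability $1/H$. So $L(z)/H$ is the probability that this bit is current at the last step.

After $z$, the path continues with probability $\gamma\ge1/2$. Given that it does, admissibility bounds the expected number of later redraws by $1/2$. Hence $L(z)\ge H/4$. Summing the contributions of all redraws, the value of $\pi_{\theta'}$ in $P_\theta$ is
$$\frac H2+G\,\mathbb E_j(-1)^{\langle\theta+\theta',j\rangle},\qquad G=\frac18\sum x^\pi v\,d\,L\ge\frac H{32}\Gamma^\pi(f).$$
The expectation equals $1$ if $\theta'=\theta$ and $1-\alpha$ otherwise. Thus $\pi_\theta$ beats every other member of $\Pi$ by $\alpha G\ge H\Psi^\pi(\iota/N)/1280$.

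A learner whose suboptimality, or largest evaluation error, is below $\alpha G/2$ therefore identifies $\theta$. For $m=1$, evaluating $\pi_0$ alone to this accuracy identifies $\theta$.

*The models cannot be identified.* Let $X$ consist of the unlabeled sample, the index $j$, the action labels, and the first bit $y$. Let $Y$ consist of the remaining bits. The law of $X$ does not depend on $\theta$. Given $X$, the law of $Y$ depends only on $\langle\theta,j\rangle$. When $j=0$ there is only one such law, and we take $K_X=0$.

For $0\le d\le1$, the divergence between Bernoulli laws with means $\frac12\pm\frac d4$ is $\frac d2\log\frac{2+d}{2-d}\le d^2$. By convexity, a use of $z$ contributes at most $v(z)d(z)^2/2\le f(z)$ to $K_X$. The chain rule gives $\mathbb E\min\{1,K_X\}\le\alpha I(f)\le u$. Lemma B.1 completes the proof. ∎

## C Proof of Theorem 5.1 and Its Consequences

*Proof of Lemma 5.2.* Let $\phi(s)$ be the probability that $\pi^b$, started at $s$, uses a pair of $B$, with $\phi(s_\circ)=0$. Write $\phi_t=\phi(s_t)$ and $\rho=\rho^b(B)=\mathbb E\phi_0$. Define
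$$\phi_t^+=\begin{cases}1,&z_t\in B,\\ \phi_{t+1},&z_t\notin B,\end{cases}\qquad D_t=\phi_t^+-\phi_t .$$
Since $\pi^b$ is stationary, $\mathbb E^b[D_t\mid s_t]=0$. Using this and telescoping,
$$\mathbb E^b\sum_tD_t^2=\mathbb E^b\sum_t\big((\phi_t^+)^2-\phi_t^2\big)\le\mathbb E^b\sum_t\mathbf 1\{z_t\in B\}(1-\phi_{t+1}^2)\le2\rho. \tag{8}$$
The last step uses $1-\phi^2\le2(1-\phi)$ and the fact that $\mathbf 1\{z_t\in B\}(1-\phi_{t+1})$ is the conditional probability that step $t$ is the last use of $B$.

For $\lambda\in(0,1]$, the strong Markov property shows that $\pi^b$ reaches a state with $\phi\ge\lambda$ with probability at most $\rho/\lambda$. It then takes $H$ steps on average. Hence
$$\mathbb E^b\sum_t\phi_t^2=\int_0^12\lambda\;\mathbb E^b\sum_t\mathbf 1\{\phi_t\ge\lambda\}\,d\lambda\le2H\rho. \tag{9}$$

Let transition $t$ ring an alarm with probability $A_t=\max\{0,(\phi_t^+)^2-\phi_t^2\}$. This is a function of $(z_t,s_{t+1})$, so $g(z)=\mathbb E[A_t\mid z_t=z]$ does not depend on the policy. Since $A_t\le2|D_t|$, Jensen's inequality and (8) give $\sum x^bg^2\le8\rho$.

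We also have $A_t\le2\phi_t\max\{0,D_t\}+D_t^2$. Under $\pi^b$ and given $s_t$, the variables $2\max\{0,D_t\}$ and $|D_t|$ have the same mean. By the Cauchy–Schwarz inequality, (8), and (9),
$$\sum x^bg\le\mathbb E^b\sum_t\phi_t|D_t|+2\rho\le2\sqrt H\rho+2\rho\le4\sqrt H\rho .$$

Finally, consider any path that uses $B$. Telescoping up to the first use gives $\sum_tA_t\ge1-\phi_0^2\ge1-\phi_0$. On this path, an alarm rings with probability at least $1-e^{-(1-\phi_0)}\ge(1-\phi_0)/2$. Under $\pi$, the probability of an alarm is therefore at least $(\rho^\pi(B)-\rho)/2$. It is at most $\Gamma^\pi(g)$ by Lemma A.1, and at most $\sum x^\pi g$ by the union bound. ∎

*Proof of Theorem 5.1.* We have $I_{\rm path}\le HI_{\rm ind}$. We also have $I_{\rm path}(\mathbf 1_B)=\rho^b(B)$ and $\Gamma^\pi(\mathbf 1_B)=\rho^\pi(B)$. These facts give the lower bounds in (2) and (3).

For the upper bound in (2), fix $f$ and apply Lemma 4.3 to $\pi^b$. With the resulting set $B$ and $f'=f\mathbf 1_{\mathcal Z\setminus B}$,
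$$\rho^b(B)\le2I_{\rm path}(f),\qquad HI_{\rm ind}(f')\le2I_{\rm path}(f).$$
Splitting the sum that defines $\Gamma^\pi$ and using Lemma A.1 gives $\Gamma^\pi(f)\le\rho^\pi(B)+\Gamma^\pi(f')$. After multiplication by $\min\{1,u/I_{\rm path}(f)\}$, the two terms are at most $2\Lambda^\pi(u)$ and $2\Psi^\pi_{\rm ind}(u/H)$.

For the upper bound in (3), fix any $B$ and take $g$ from Lemma 5.2. Then $I_{\rm ind}(g)\le4\rho^b(B)/\sqrt H$, so
$$\rho^\pi(B)\min\{1,u/\rho^b(B)\}\le\min\{1,u\}+8\Psi_{\rm ind}^\pi(u/\sqrt H).$$
The constant functions $f=v=1/H$ show that $\min\{1,u\}\le\Psi^\pi_{\rm ind}(u/H)$. Hence $\Lambda^\pi(u)\le9\Psi^\pi_{\rm ind}(u/\sqrt H)$, and (2) implies (3). ∎

*Verification of (1).* The behavior occupancies $x(i)$ of the positions solve
$$x(i)=\tfrac\gamma2\big(x(i-1)+x(i+1)\big),$$
where the boundary values $x(0)=x(2n)=2\eta$ account for entry. The function $\psi(i)=\eta\big(1+(i-n)^2/n^2\big)$ has the same boundary values. At interior positions,
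$$\tfrac\gamma2\big(\psi(i-1)+\psi(i+1)\big)=\gamma\big(\psi(i)+\eta/n^2\big)\ge\psi(i),$$
because $n^2+(i-n)^2\le H-1$. The recursion is a monotone contraction, so iterating it from $\psi$ gives $x\ge\psi\ge\eta$.

By the gambler's ruin formula, a walk entering at either end reaches $n$ with probability at most $1/n$. Finally, $\rho^\pi(B)=\beta\gamma^n\ge\beta(1-n/H)\ge\beta/2$. ∎

*Proof of Corollary 5.3.*

*Upper bounds.* Suppose $C_p^\pi\le C$, and let $\kappa=C^qH^{q-1}$. For admissible $v$, the measure $x^\pi v$ has mass at most one. For $p<\infty$, Jensen's inequality gives
$$\sum x^\pi vw\le\Big(\sum x^\pi vw^{p-1}\Big)^{1/(p-1)}\le(HC^p)^{1/(p-1)}=\kappa .$$
For $p=\infty$, the same bound is immediate. By the Cauchy–Schwarz inequality, $\Gamma^\pi(f)\le\sqrt{\kappa\sum x^bf}$. Hence
$$\Psi_{\rm ind}^\pi(u/H)\le\sqrt{\kappa u}.$$

For the function $g$ of Lemma 5.2, Hölder's inequality gives
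$$\sum x^bg^q\le\Big(\sum x^bg\Big)^{2-q}\Big(\sum x^bg^2\Big)^{q-1}\le8H^{1-q/2}\rho^b(B),$$
and then
$$\sum x^\pi g\le CH^{1/p}\Big(\sum x^bg^q\Big)^{1/q}\le8C\sqrt H\,\rho^b(B)^{1/q}.$$
Thus $\Lambda^\pi(u)\le17C\sqrt H\,u^{1/q}$. Substituting these estimates and (2) into Theorem 4.1 and Corollary 4.5 proves the upper bounds.

*Lower bounds.* In the corridor, the entry pair and the rightward pairs number $2n$ in total. They have $x^\pi\le\beta$ and $w\le2\beta/\eta$. All other pairs have $x^\pi\le2x^b$. Hence
$$C_p^\pi\le2+2\beta(n/H)^{1/p}\eta^{-1/q}.$$
Choose $\eta=(12\beta/C)^q(n/H)^{q-1}$. Then $\eta\le\beta$ and $C_p^\pi\le C/3$. Apply Theorem 4.6 with $m=\lfloor\log_2M\rfloor$. All resulting policies have coefficient at most $C$, so a successful learner requires $\Psi^\pi(\iota/N)\le2560\varepsilon$. Let $\varepsilon_0=1/24000$.

First take $n=1$ and $\beta=1/4$, so that $\eta\le9/\kappa$. Let $v$ be the indicator of the target's entry pair, which is admissible, and let $f=\min\{1,u/\eta\}\,v$. This gives
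$$\Psi^\pi_{\rm path}(u)\ge\Psi^\pi_{\rm ind}(u/H)\ge\tfrac14\min\{1,\sqrt{u/\eta}\}.$$
Therefore $N_{\rm path}=\Omega(\kappa\iota/\varepsilon^2)$ and $N_{\rm ind}=\Omega(H\kappa\iota/\varepsilon^2)$.

Next take $n=\lfloor\sqrt{H/2}\rfloor$ and $\beta=6000\varepsilon$. If $\iota/N\ge2\eta/n$, then (1) and (2) give $\Psi^\pi_{\rm path}(\iota/N)\ge\beta/2>2560\varepsilon$. So success requires
$$N>\frac{\iota n}{2\eta}=\Omega\big(\iota\,C^qH^{q/2}/\varepsilon^q\big).\qquad∎$$

*Proof of Proposition 5.4.* Let $n=\lfloor\sqrt{H/2}\rfloor\ge2$, $\beta=9\varepsilon$, and $\eta=8\beta/C$.

*Construction.* There is a good sink with reward $1$ and a bad sink. All rewards outside the good sink are zero. For each $j\in\mathbb F_2^m$ there are a gate and a corridor with positions $1,\dots,2n-1$ and lanes $y\in\mathbb F_2$. At a gate, one enters position $1$ in a lane of one's choice or goes to the bad sink.

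In model $\theta$, moving between positions $n$ and $n+1$ in either direction adds $\langle\theta,j\rangle$ to the lane. Other moves preserve the lane. Leaving to the right in lane $0$ leads to the good sink, and every other exit leads to the bad sink.

A path starts at a gate with probability $\beta$, at position $2n-1$ in a uniform lane with probability $\gamma\eta$, and otherwise in the bad sink. The index $j$ is uniform. The behavior policy enters each lane from a gate with probability $4/C$ and then walks at random.

*Coverage.* The lane in which a path would exit to the right does not change as the path moves. So it is optimal to choose lane $\langle\theta,j\rangle$ and always move right. This policy has occupancy at most $2^{-m}\cdot2\beta$ at each corridor pair.

The behavior policy has total inflow $\gamma\eta$ at each end, exactly as in the verification of (1). Its lane is uniform given its positions. Its occupancy at each corridor pair is thus at least $2^{-m}\eta/4$. The ratio is at most $C$ in the corridors and at the gates. The occupancy of a sink is a fixed nonnegative combination of its initial mass and the occupancies of the pairs that lead to it. So the ratio is at most $C$ there too.

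*Paths.* The correct lane earns $\gamma^{2n}H\ge H/2$ from a gate, and every other choice earns nothing. Two distinct parameters disagree at half of the gates. The suboptimalities of any policy under these two parameters thus sum to at least $\beta H/4>2\varepsilon H$. Hence an $\varepsilon H$-optimal policy identifies $\theta$.

Let $X$ record the initial state, the actions, and the length of a path, and let $Y$ be the whole path. The law of $X$ does not depend on $\theta$, and $Y$ is determined by $X$ and $\langle\theta,j\rangle$. It is determined by $X$ alone unless the path visits position $n$, which has probability at most $2\eta/n\le1/2$. By Lemma B.1, success requires
$$N>\frac{\iota n}{40\eta}=\Omega(C\sqrt H\,\iota/\varepsilon).$$

*Independent transitions.* If $P$ and $Q$ are deterministic apart from termination, then $h_Q(z)=\gamma$ wherever they differ. In the notation of the proof of Lemma 4.4, this gives $|e|\le Hh_Q$. Let $\pi$ be the optimal policy above. On the event of Lemma 4.2, every $Q\in\hat{\mathcal P}$ satisfies
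$$|V_Q^\pi-V_P^\pi|\le\sum x^\pi|e|\le CH^2I_{\rm ind}(h_Q)\le5CH^2\iota/N .$$
As in the proof of Corollary 4.5, the pessimistic policy is $\varepsilon H$-optimal once $N\ge5CH\iota/\varepsilon$. ∎
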